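# A Short Proof for Efficient Semi-supervised Learning of Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of (Balcan et al., 2013) that two-sided disjunctions with any number of irrelevant variables can be learned in polynomial time in the semi-supervised setting. We replace their online algorithm and its mistake bound by a single elimination step and a counting argument. The same proof shows that fewer examples suffice and that the output can be a monotone disjunction consistent with the labeled data.

## 1. Introduction

Labels are often the costly part of a data set, and semi-supervised learning tries to let unlabeled examples do some of their work. In the model of (Balcan & Blum, 2005; 2010), this is possible because the target is assumed to be compatible with the data distribution. Unlabeled examples rule out incompatible hypotheses, and labels are needed only to choose among the rest. Making this choice in polynomial time is usually the hard part.

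Two-sided disjunctions are a basic test case, posed in (Blum & Balcan, 2007). Each of $n$ variables is a positive indicator, a negative indicator, or one of at most $k$ non-indicators. Every example contains indicators of exactly one type, and that type is its label. The main semi-supervised result of (Balcan et al., 2013), their Theorem 2, gives a polynomial time learner for every $k$. Its label complexity is governed by $k$, the logarithm of the number of nearly compatible hypotheses, and the probability of the rarest non-indicator.

In this paper we prove that guarantee, with the same assumptions and constants, using a simpler algorithm (Corollary 1). The argument gives somewhat more (Theorem 1). It removes a logarithmic factor from the $\epsilon$-dependent term of the label complexity, and the number of unlabeled examples becomes linear rather than quadratic in $n$. The output is a consistent monotone disjunction rather than a nearest neighbor rule.

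**Discussion:** The original proof first draws enough labeled examples for every non-indicator to appear. It then runs a nearest neighbor rule online on a graph of the variables, revising the graph and the rule after mistakes. The analysis bounds two kinds of mistakes separately, converts the mistake bound into an error bound through a stopping rule, and uses a supplementary lemma to bound the number of connected components.

We keep the first step and replace the rest. We attach a fixed set of variables, called a *block*, to each variable. We output the union of the blocks of the variables seen in positive examples, omitting any block that meets a negative example. The blocks of the indicators merge into one side of a compatible hypothesis, and the blocks of the non-indicators can be chosen in at most $2^k$ ways. The output is therefore a consistent member of a small class, and a union bound finishes the proof. The learner never has to identify a non-indicator.

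**Related work:** The closest work is (Balcan et al., 2013), and we know of no other proof of its theorem. We take from it the initial sample that captures all non-indicators, and the idea of propagating labels through the variables that this sample misses. The commonality graph, and the principle of counting compatible hypotheses, come from (Balcan & Blum, 2005). Components of a similar graph were used for co-training in (Blum & Mitchell, 1998). Discarding whatever meets a negative example is the elimination algorithm of (Valiant, 1984), and our generalization argument is Occam's razor (Blumer et al., 1987). What we add is the use of elimination on blocks and the description of its output in Lemma 1. The proofs below rely on no outside result.

## 2. Preliminaries and Notation

Let $V$ be a set of $n$ Boolean variables. We regard both examples and monotone disjunctions as subsets of $V$, so that $g(x)=+1$ if $x$ meets $g$ and $g(x)=-1$ otherwise. The class $C$ consists of all pairs $h=(h_+,h_-)$ of monotone disjunctions, and such a pair classifies by $h_+$.

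A pair $h$ is *compatible* with $x$ if $x$ meets exactly one of $h_+$ and $h_-$. For a distribution $D$ on examples, let $\chi(h,D)$ be the probability that $h$ is compatible with $x\sim D$, and let

$$C_{D,\chi}(\epsilon)=\{h\in C : 1-\chi(h,D)\le\epsilon\}.$$

The target $h^*\in C$ satisfies $\chi(h^*,D)=1$. The variables in $h^*_+$ and $h^*_-$ are the *positive* and *negative indicators*. We write $I=h^*_+\cup h^*_-$, and $N=V\setminus I$ for the set of *non-indicators*. We assume that $|N|\le k$ and that each non-indicator appears in $x\sim D$ with probability at least $\epsilon_0>0$. Since the bounds involve $\ln(k/\delta)$, we take $k\ge1$. The case $k=0$ is covered at the end of Section 3.2.

The learner receives a sample $U$ of $m_u$ unlabeled examples and a sample $L$ of $m_l$ examples labeled by $h^*$, all drawn independently from $D$. Let $V_L^+$ and $V_L^-$ be the unions of the positive and of the negative examples in $L$. A disjunction $g$ is *consistent* with a labeled sample if it classifies all of it correctly. Its error is $\mathrm{err}(g)=\Pr_{x\sim D}[g(x)\ne h^*(x)]$. Throughout, $\epsilon,\delta\in(0,1)$.

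Our only probabilistic tool is the following union bound.

**Fact 1.** *Fix at most $M$ events, each of probability at least $p$ under $D$. If $m\ge\frac1p\ln\frac M\delta$, then with probability at least $1-\delta$ each of the events occurs at least once in $m$ independent draws.*

Indeed, some event is missed with probability at most $M(1-p)^m\le Me^{-pm}\le\delta$.

### 2.1. The Commonality Graph

The *commonality graph* $G=G_{\mathrm{com}}(U)$ has vertex set $V$, and two variables are adjacent when some example in $U$ contains both. No example contains indicators of both types, so

$$\text{an indicator adjacent to a positive indicator is positive.}\tag{1}$$

We call a set $A\subseteq I$ *closed* if no edge of $G$ joins $A$ to $I\setminus A$.

## 3. Semi-supervised Learning

Let $P$ be the set of variables that appear in an initial part of the labeled sample. If this part is long enough, then $N\subseteq P$, so it is safe to spread the label of an indicator through variables outside $P$. The *block* $B_v$ consists of $v$ and everything reachable from $v$ by a path whose other vertices all lie outside $P$. Different blocks may overlap. The learner does not know which variables of $P$ are indicators, so it treats them all alike and lets the negative examples reject blocks.

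### 3.1. An Elimination Algorithm

---

**Algorithm 1** Learning by eliminating blocks

**Input:** unlabeled sample $U$, labeled sample $L$, integer $m_0$

1. Let $L_0$ be the first $m_0$ examples of $L$, and let $P$ be their union.
2. For each $v\in V$, let $B_v$ be the connected component of $v$ in $G_{\mathrm{com}}(U)$ after deleting $P\setminus\{v\}$.

**Output:** the disjunction $g=\bigcup\,\{B_v : v\in V_L^+,\ B_v\cap V_L^-=\emptyset\}$

---

Lemma 1 describes the output, and Theorem 1 uses this description to bound its error.

**Lemma 1.** *If $N\subseteq P$, then $g$ is consistent with $L$ and belongs to the class*

$$H=\Big\{A\cup\bigcup_{v\in S}B_v \;:\; A\subseteq I\text{ closed},\ S\subseteq N\Big\}.$$

*Proof.* Let $W$ be the set of positive indicators in $V_L^+$, and let $A=\bigcup_{v\in W}B_v$.

**Consistency:** Let $v\in W$. The block $B_v$ is connected, and its vertices other than $v$ lie outside $P$, so they are indicators. By (1), $B_v$ consists of positive indicators. It therefore meets no negative example and is included in $g$. Thus $W\subseteq A\subseteq g$ and $A\subseteq h^*_+$. Every positive example in $L$ meets $W$, and hence $g$. By construction, no negative example in $L$ meets $g$.

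**Form of the Output:** Positive examples contain no negative indicators, so $V_L^+\setminus W\subseteq N$. Hence $g=A\cup\bigcup_{v\in S}B_v$ for some $S\subseteq N$. To see that $A$ is closed, let $w$ be an indicator adjacent to a vertex of $B_v$, where $v\in W$. By (1), $w$ is positive. If $w\notin P$, then $w\in B_v$. If $w\in P$, then $w$ appears in a labeled example, necessarily a positive one, so $w\in W$. In both cases $w\in A$. □

**Theorem 1.** *Let $D$, $h^*$, $k$ and $\epsilon_0$ be as in Section 2. Put $d=k+\log_2|C_{D,\chi}(\epsilon)|$ and $m_0=\lceil\frac1{\epsilon_0}\ln\frac k\delta\rceil$, and suppose that*

$$m_u\ge\frac1\epsilon\ln\frac{2^n}{\delta}\qquad\text{and}\qquad m_l\ge m_0+\frac1\epsilon\ln\frac{2^d}{\delta}.$$

*Then Algorithm 1 runs in polynomial time, and with probability at least $1-3\delta$ its output is a monotone disjunction $g$ that is consistent with $L$ and has $\mathrm{err}(g)\le\epsilon$.*

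*Proof.* We apply Fact 1 once to each of $L_0$, $U$, and the remaining labeled examples $L_1$.

**Non-indicators:** Apply Fact 1 to $L_0$ and the at most $k$ events "$x$ contains $v$", for $v\in N$. With probability at least $1-\delta$, we have $N\subseteq P$.

**Compatibility:** There are at most $2^n$ pairs $(A,I\setminus A)$ with $A\subseteq I$. Each one outside $C_{D,\chi}(\epsilon)$ is incompatible with a random example with probability greater than $\epsilon$. By Fact 1, with probability at least $1-\delta$, every such pair that is compatible with all of $U$ lies in $C_{D,\chi}(\epsilon)$.

The indicators in an example of $U$ form a nonempty clique of $G$. So if $A$ is closed, the example meets exactly one of $A$ and $I\setminus A$. On the event above, there are thus at most $|C_{D,\chi}(\epsilon)|$ closed sets, and $|H|\le2^k|C_{D,\chi}(\epsilon)|=2^d$.

**Generalization Error:** Condition on any $U$ and $L_0$ for which $N\subseteq P$ and $|H|\le 2^d$. This fixes the closed sets and the blocks, and hence $H$, while $L_1$ is still an i.i.d. sample from $D$. By Fact 1, with probability at least $1-\delta$, every member of $H$ with error greater than $\epsilon$ misclassifies an example in $L_1$. By Lemma 1, $g$ belongs to $H$ and is consistent with $L$, so $\mathrm{err}(g)\le\epsilon$. The three failure probabilities sum to at most $3\delta$.

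**Running Time:** The algorithm builds $G$, performs $n$ graph searches, and compares each block with $V_L^-$. This takes time $O(n^2m_u+nm_l+n^3)$. □

### 3.2. Recovering the Original Bounds

It remains to check that the sample sizes in (Balcan et al., 2013) are at least ours. The logarithm in $d$ is binary, as in their Lemma 1, from which this term arises. We take the other logarithms to be natural, since reading them as binary only enlarges the samples.

**Corollary 1** (the guarantee of Theorem 2 in Balcan et al., 2013). *Let $D$, $h^*$, $k$, $\epsilon_0$ and $d$ be as in Theorem 1. There is a polynomial time algorithm that, given*

$$m_u\ge\frac{2n^2}{\epsilon}\ln\frac n\delta\qquad\text{and}\qquad m_l\ge\frac1{\epsilon_0}\ln\frac k\delta+\frac d\epsilon\ln\frac d\delta$$

*unlabeled and labeled examples, returns a hypothesis of error at most $\epsilon$ with probability at least $1-3\delta$.*

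*Proof.* We may assume $\delta<1/3$. Then $(n/\delta)^{2n^2}\ge\delta^{-2n}\ge2^n/\delta$, so $m_u$ is large enough for Theorem 1.

The pairs $(h^*_+,h^*_-)$ and $(h^*_-,h^*_+)$ are distinct members of $C_{D,\chi}(\epsilon)$, so $d\ge k+1\ge2$. Hence $(d/\delta)^d\ge2^d/\delta^2\ge e\cdot2^d/\delta$, which gives

$$\frac d\epsilon\ln\frac d\delta\ \ge\ 1+\frac1\epsilon\ln\frac{2^d}\delta .$$

The extra $1$ pays for rounding up $m_0$, so $m_l$ is also large enough. □

If $k=0$, omit the first term of the bound on $m_l$ and take $m_0=0$. The first step in the proof of Theorem 1 then cannot fail. Since $d\ge1$, the third step fails with probability at most $2^d(\delta/d)^d\le2\delta$, so Corollary 1 holds in this case too.

## 4. Discussion

The only parameter of Algorithm 1 is $m_0$, the size of the initial sample that the original algorithm also draws. The original stopping rule additionally uses $\epsilon$ and the number $T$ of components of $G$ after deleting $N$. Our learner needs neither, but it benefits from small $T$ in the same way. There are exactly $2^T$ closed sets, so conditionally on $U$ the proof of Theorem 1 also works with $k+T$ in place of $d$.

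Our output is consistent with $L$, but it need not be one side of a pair compatible with $U$. There is therefore no conflict with the result of (Balcan et al., 2013) that finding a consistent and compatible pair is NP-hard. We have not revisited their algorithm for that problem when $k=O(\log n)$, or their results on active learning and noise.

As in the original theorem, the label complexity depends on $\epsilon_0$. This quantity is used only to ensure that $N\subseteq P$, so any initial labeled sample in which all non-indicators appear would serve equally well.
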